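# SIZE-INDEPENDENT EQUILIBRATION OF OVERDAMPED LANGEVIN DYNAMICS FOR TRUNCATED LENNARD-JONES FLUIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles at a given density in a periodic box of dimension $d\ge2$. They interact through a finite-range pair potential with a non-integrable inverse power core, such as a smoothly truncated Lennard-Jones potential. We prove that the continuous-time overdamped Langevin dynamics, started from a randomly perturbed lattice, brings the free energy per particle within $C[(\log t)^{-\alpha}+N^{-\alpha}]$ of its equilibrium value, with $C$ and $\alpha>0$ independent of $N$. This holds at every temperature and density, with no assumption excluding phase transitions. The same bound holds for the Rényi divergences per particle of all finite orders. As a consequence, a single run of $N$-independent length gives the pressure to any fixed accuracy, except with probability exponentially small in $N$.

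**Mathematics Subject Classification.** 82B80, 82C31, 65C05, 60K35.

**Keywords and phrases.** Sampling methods, canonical ensemble, thermodynamic limit, relative entropy.

---

Molecular simulation estimates thermodynamic quantities as averages with respect to the canonical measure

$$d\pi(q)=Z^{-1}e^{-V(q)}\,dq,\qquad V(q)=\sum_{i<j}v(r_{ij}).\tag{1}$$

Here $q\in\mathcal M=\mathbb T^N$, the box is $\mathbb T=(\mathbb R/L\mathbb Z)^d$ with $d\ge2$ and $L\ge10$, and $r_{ij}$ is the distance between $q_i$ and $q_j$. The density $\bar\rho=N/L^d$ stays in an arbitrary fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$.

We assume throughout that $v\in C^2((0,\infty))$ vanishes on $[1,\infty)$ and that, for some $a>d$, $r_0\in(0,1)$ and $c_0,C_0>0$,

$$|v(r)|+r|v'(r)|+r^2|v''(r)|\le C_0r^{-a}\quad(r>0),\qquad v'(r)\le-c_0r^{-a-1}\quad(r\le r_0).\tag{2}$$

The cut-off radius is the unit of length. The inverse temperature $\beta$ is absorbed in $v$, which is no restriction because $\beta v$ also satisfies (2). The main example is the Lennard-Jones potential with a smooth cut-off ($a=12$, $d=3$). We sample (1) with the overdamped Langevin dynamics, or biased Random-Walk,

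$$dq_t=-\nabla V(q_t)\,dt+\sqrt2\,d\mathbf B_t,\tag{3}$$

where $\mathbf B$ is a standard Brownian motion in $\mathbb R^{dN}$.

Cancès, Legoll and Stoltz [3] compared the usual sampling methods on alkane chains. Methods based on independent proposals deteriorated quickly as the molecule grew, whereas several stochastic dynamics, including a discretization of (3), kept their accuracy. The convergence theorems of [3], like later ones for singular potentials [9], concern a fixed $N$ and do not explain this. For a fluid, no uniform version of such theorems is expected. Long density waves should relax in a time of order $L^2$ at best, and coexisting phases may make mixing far slower. Large systems are nevertheless simulated over much shorter times. This suggests three questions.

- **Question 1.** Does the law of $q_t$ approach $\pi$, at the level of quantities per particle, in a time independent of $N$, whatever the temperature and the density?
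- **Question 2.** Is there an explicit rate, again independent of $N$?
- **Question 3.** Does a single trajectory of that length give the correct thermodynamic values?

We answer all three positively for (3). Let $\nu_t=h_t\pi$ be the law of $q_t$, and set

$$R_1(t)=H(\nu_t|\pi)=\int h_t\log h_t\,d\pi,\qquad R_p(t)=\frac1{p-1}\log\int h_t^p\,d\pi\quad(p>1).\tag{4}$$

The relative entropy $R_1$ is the excess free energy, and $R_p$ is the Rényi divergence of order $p$. The inhomogeneity of a configuration is measured by the transport distance

$$W(q)^2=\min\sum_{i=1}^N\int_{\mathbb T}\operatorname{dist}(x,q_i)^2\,dm_i(x),\tag{5}$$

where the minimum is over probability measures $m_i$ with $\sum_im_i=\bar\rho\,dx$. We assume that, for some $E_0>0$ and $w_0\ge1$,

$$h_0\text{ is symmetric in the labels},\qquad h_0\le e^{E_0N},\qquad W^2\le w_0^2N\quad\nu_0\text{-a.s.}\tag{6}$$

Symmetry only means that the particles are labelled at random. A randomly perturbed lattice satisfies (6) with $E_0$ and $w_0$ independent of $N$ (Sect. 4.3). Our main result, Theorem 2, is that under (2) and (6), for every $p\in[1,\infty)$ and $t\ge2w_0^2$,

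$$\frac{R_p(t)}N\le C\,\omega(t,N),\qquad \omega(t,N)=\Big(\log\frac t{w_0^2}\Big)^{-\alpha}+N^{-\alpha},\tag{7}$$

with $C$ and $\alpha>0$ independent of $N$, $t$ and $w_0$. Theorem 3 draws the consequences for observables, in particular for the pressure. We do not claim convergence in total variation, and we do not treat inertia or time discretization.

The closest earlier results are of three kinds.

- For lattice spins, Holley's free energy method [10, 11] identifies translation-invariant limit states as Gibbs states at every temperature, without a rate. Herry and Leblé [8] obtain exponential rates for the free energy per site, at high temperature and under a curvature condition. These models have neither a conservation law nor singular interactions.
- For interacting Brownian particles, hydrodynamic limits describe times of order $L^2$. Varadhan [18] treated $d=1$, Uchiyama [17] treated higher dimensions conditionally on an a priori moment bound, and Buttà and Lebowitz [2] worked in the one-phase region. See also [14] for hypersingular interactions.
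- For general non-convex potentials, Langevin sampling is known to reach laws of small relative Fisher information [1]. In general such laws can be far from equilibrium.

To our knowledge, no estimate like (7) was known for a continuum fluid at arbitrary temperature and density, even without a rate.

The proof rests on a static inequality, Theorem 1. It is a substitute for the HWI inequality of Otto and Villani [15], for a potential whose Hessian is unbounded from below. Its block structure is a quantitative form of the entropy method of [7, 18]. The main obstacle is that a few highly compressed particles might carry a fixed fraction of the stress. We exclude this by a dichotomy. A compressed particle either has a direction of negative curvature, which costs Fisher information, or is pushed from all sides, in which case an optimal transport map releases its energy.

Section 1 collects equilibrium estimates. Section 2 contains the dichotomy, and Section 3 the static inequality. The dynamics is studied in Section 4.

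## 1. EQUILIBRIUM ESTIMATES

The constants $C,c>0$ may depend on $d$, $v$, $\rho_\pm$, $E_0$ and $p$. In this section, apart from (15), they depend only on $d$ and $v$. The exponent $\alpha\in(0,1)$ depends only on $a$ and $d$, and may decrease from line to line.

### 1.1. The potential energy

For $n$ distinct points of $\mathbb R^d$ or $\mathbb T$, let $z_{ij}$ be the shortest representative of $q_i-q_j$, and set

$$r_i=\min\big(1,\min_{j\ne i}r_{ij}\big),\qquad\mathcal E=\sum_ir_i^{-a},\qquad\gamma=1+\frac ad>2.$$

A *pair* is an unordered pair with $r_{ij}\le1$. Its *segment* is the shortest segment joining the two particles.

**Lemma 1** (energy and spacing). *For every $i$,*

$$\sum_{j\ne i:\ r_j\ge r_i,\ r_{ij}\le2}r_{ij}^{-a}\le Cr_i^{-a}.\tag{8}$$

*If a cube $Q$ of side $m\ge1$ contains $\rho m^d$ particles, then*

$$\sum_{q_i\in Q}r_i^d\le Cm^d,\qquad\sum_{q_i\in Q}r_i^{-a}\ge cm^d\rho^\gamma.\tag{9}$$

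*Finally,*

$$c\,\mathcal E-Cn\le V\le C\mathcal E.\tag{10}$$

*Proof.* The open balls $B(q_j,r_j/2)$ are disjoint. Hence at most $C(R/r_i)^d$ indices in (8) have $r_{ij}\le R$, and a dyadic summation using $a>d$ gives (8). Disjointness also gives the first bound in (9). The second follows by Hölder's inequality.

The upper bound in (10) follows from (8). For the lower bound, note that $v(r)\ge cr^{-a}-C$ on $(0,1]$ and that $\sum_{\rm pairs}r_{ij}^{-a}\ge(\mathcal E-n)/2$. Divide space into equal cubes of side in $[1,2]$, with occupation numbers $n_Q$. By (9) and $\gamma>2$, the number of pairs is at most $C\sum n_Q^2\le\varepsilon\mathcal E+C_\varepsilon n$ for any $\varepsilon>0$. $\square$

### 1.2. The free energy

For a bounded domain or a torus $\Lambda$, and a probability density $\nu$ on $\Lambda^n$, define

$$F(\Lambda,n)=-\log\Big(\frac1{n!}\int_{\Lambda^n}e^{-V}\Big),\qquad\mathcal F(\nu)=\mathbb E_\nu[\log(n!\,\nu)+V].$$

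The difference $\mathcal F(\nu)-F(\Lambda,n)$ is the relative entropy of $\nu$ with respect to the canonical measure. If the sets $\Lambda_k\subset\Lambda$ are at mutual distances at least 1, then $F(\Lambda,\sum n_k)\le\sum F(\Lambda_k,n_k)$.

When $\Lambda$ is a cube of side $m\ge1$ or a torus of side $m\ge10$, and $\rho=n/m^d$, we have

$$\mathcal F(\nu)\ge c\,\mathbb E_\nu\mathcal E-Cm^d,\qquad c\rho^\gamma-C\le m^{-d}F(\Lambda,n)\le C(1+\rho^\gamma).\tag{11}$$

The lower bounds follow from (9), (10) and $\mathbb E_\nu\log(n!\,\nu)\ge n(\log\rho-1)\ge-m^d$. For the upper bound, divide $\Lambda$ into $\lceil n^{1/d}\rceil^d$ equal cells. Then restrict the integral to configurations whose particles occupy distinct cells, each particle lying in the concentric cube of half the side. In particular, the canonical mean of $\mathcal E$ is at most $Cm^d(1+\rho^\gamma)$.

By (10) the potential is stable. We can therefore use the classical theorem on the thermodynamic limit ([16], Sect. 3.4): along growing cubes with $n/|\Lambda|\to\rho$, the ratio $F(\Lambda,n)/|\Lambda|$ converges to $f(\rho)$, where $f$ is convex and continuous on $[0,\infty)$ and $f(0)=0$.

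The pressure is $P(\rho)=\rho f'(\rho+)-f(\rho)$, with $P(0)=0$. Convexity and (11) give $0\le P(\rho)\le f(2\rho)-2f(\rho)\le C(1+\rho^\gamma)$. For real $n\ge0$ and $u,u'>0$, convexity also gives

$$u'f(n/u')\ge uf(n/u)-P(n/u)(u'-u).\tag{12}$$

**Lemma 2** (finite-size corrections). *Let $Q$ be a cube of side $\ell\ge10$, let $Q^\circ$ be the concentric cube of side $\ell-2$, and let $\rho=n/\ell^d$. For every symmetric matrix $A$ with operator norm $|A|\le1/2$,*

$$\ell^{-d}F(e^AQ,n)\ge f(\rho)-P(\rho)\operatorname{tr}A-C(1+\rho^\gamma)(|A|^2+\ell^{-1}),\tag{13}$$

$$\ell^{-d}F(Q^\circ,n)\le f(\rho)+C(1+\rho^\gamma)\ell^{-1/2},\tag{14}$$

$$|L^{-d}F(\mathbb T,N)-f(\bar\rho)|\le CL^{-1/2}.\tag{15}$$

*Proof.* Tile space with the images under $e^A$ of cubes of side $\ell+2$. Each tile has volume $u'=e^{\operatorname{tr}A}(\ell+2)^d$ and contains a copy of $e^AQ$. These copies are at mutual distances larger than 1. Putting $n$ particles in each and taking the thermodynamic limit gives $u'f(n/u')\le F(e^AQ,n)$. Now (12) implies (13).

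For (14), let $F_m(n)$ be the free energy of a cube of side $m\ge1$. Let $\hat F_m$ be its lower convex envelope on $[0,\infty)$. Cut a torus $\mathbb T'$ of side $km$, containing $n'=k^dx$ particles, along a grid of mesh $m$. Delete the interactions of the pairs whose segments meet the grid. By (8), the energy changes by at most $C\mathcal E/m$ on average over the position of the grid.

The partition function of the cut system is a sum over at most $[e(1+x)]^{k^d}$ vectors of occupation numbers. Each term is at most $\exp(-k^d\hat F_m(x))$. We test the variational principle for the cut system with the canonical measure of the uncut system, and obtain

$$k^{-d}F(\mathbb T',n')\ge\hat F_m(x)-C\big(1+(x/m^d)^\gamma\big)m^{d-1}.$$

Since $F(\mathbb T',n')\le F_{km-2}(n')$, letting $k\to\infty$ gives, for all real $x\ge0$,

$$\hat F_m(x)\le m^df(x/m^d)+C\big(1+(x/m^d)^\gamma\big)m^{d-1}.\tag{16}$$

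By (11), $F_m$ is superlinear. So $x$ lies in an interval $[n_1,n_2]$ with integer ends, on which $\hat F_m$ is affine and at whose ends $\hat F_m=F_m$. We claim that $n_2\le C(x+m^d)$. Write $n_2=ym^d$, and suppose that $\vartheta n_2\ge2x$ for some $\vartheta\in(0,1)$. By (11),

$$\tfrac12c\,\vartheta y^\gamma-C\le m^{-d}\hat F_m(\vartheta n_2)\le C(1+\vartheta^\gamma y^\gamma).$$

For a small fixed $\vartheta$ this forces $y\le C$, which proves the claim.

Now take $k=\lfloor\sqrt\ell\rfloor$, $m=(\ell-2)/k-1$ and $x=n/k^d$. The cube $Q^\circ$ contains $k^d$ cubes of side $m$ at mutual distances at least 1. Distribute the $n$ particles so that all occupation numbers equal $n_1$ or $n_2$, except possibly one that lies between them. By (11) and the claim,

$$F(Q^\circ,n)\le k^d\hat F_m(x)+C(1+\rho^\gamma)m^d.$$

Since $km=\ell-O(\sqrt\ell)$ and $m^d\le\ell^{d/2}$, (16) and (12) yield (14).

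The upper bound in (15) follows from (14) with $\ell=L$. The cutting argument with a single cube gives $F(\mathbb T,N)\ge F_L(N)-CL^{d-1}$, and (13) with $A=0$ gives the lower bound. $\square$

### 1.3. The stress tensor

The stress tensor of $n$ particles in a cube or a torus $\Lambda$ is

$$S_\Lambda=\frac1{|\Lambda|}\Big(n\,\mathrm{Id}-\sum_{\rm pairs}\frac{v'(r_{ij})}{r_{ij}}\,z_{ij}\otimes z_{ij}\Big).\tag{17}$$

The usual pressure observable, with the momenta integrated out, is $\operatorname{tr}S_{\mathbb T}/d$. We write $\|S\|$ for the largest absolute value of an entry of $S$.

**Lemma 3** (virial estimate). *In the setting of Lemma 2, for $0<\tau\le1/2$,*

$$\frac1{n!}\int_{Q^n}e^{-V+\tau\ell^d\|S_Q-P(\rho)\mathrm{Id}\|-C\tau^2\mathcal E}\le\exp\Big(\ell^d\big[-f(\rho)+C(1+\rho^\gamma)(\tau^2+\ell^{-1})\big]\Big).\tag{18}$$

*Proof.* Let $A$ be symmetric with $|A|\le1$. Taylor's formula, (2) and (8) give

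$$-V(e^{\tau A}q)+\tau n\operatorname{tr}A\ge-V(q)+\tau\ell^dA:S_Q-C\tau^2\mathcal E.$$

The exponential of the left-hand side has integral $n!\,e^{-F(e^{\tau A}Q,n)}$. Apply (13), and sum over the finitely many $A$ for which $A:S$ is an entry of $S$ or its opposite. $\square$

## 2. HIGHER INTEGRABILITY OF THE ENERGY

In Sections 2 and 3, $\nu=h\pi$ is a probability measure, which we identify with its density. The function $h$ is symmetric, lies between two positive constants, and is locally $H^1$ away from collisions. No estimate will depend on these two constants. We assume

$$H(\nu|\pi)\le E_0N,\qquad\mathbb E_\nu|\nabla\log h|^2\le\iota N,\qquad\mathbb E_\nu W^2\le w^2N,\tag{19}$$

where $0<\iota\le1/2$, $w\ge1$ and $w\sqrt\iota\le1$. By (11), $\mathbb E_\nu\mathcal E\le CN$.

Since $e^{-V}$ vanishes to infinite order at collisions, every Lipschitz vector field $X$ on $\mathcal M$ satisfies

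$$\mathbb E_\nu[\nabla V\cdot X-\operatorname{div}X]=\mathbb E_\nu[X\cdot\nabla\log h]\le\big(\iota N\,\mathbb E_\nu|X|^2\big)^{1/2}.\tag{20}$$

### 2.1. Unstable particles

Particle $i$ is called *braced* if, for every unit vector $\xi$,

$$\sum_{j\neq i:\ r_{ij}\le r_0}r_{ij}^{-a-4}(\xi\cdot z_{ij})^2\ge\theta\,r_i^{-a-2}.\tag{21}$$

The constant $\theta\in(0,1/2)$ is fixed in the next lemma. The proof uses the localization technique familiar from the study of Witten Laplacians.

**Lemma 4** (unbraced particles). *If $\theta$ is small enough, then $\mathbb E_\nu\sum_{i\ \rm unbraced}r_i^{-a-2}\le CN$.*

*Proof.* Let $n_i$ be the number of $j\ne i$ with $r_{ij}\le2$. By (8), the particles with $r_i>r_0/2$ or $n_i>\theta r_i^{-a-2}$ contribute at most $C\mathcal E/\theta$.

Fix $i$ and the positions of the other particles. Write $U(x)$ and $r(x)$ for the values of $V$ and $r_i$ when $q_i=x$. Let $\mathcal U$ be the set of $x$ for which $i$ is unbraced and belongs to neither of the two classes above. Take $x\in\mathcal U$, a direction $\xi$ violating (21), and $x'$ with $|x'-x|\le\theta r(x)$.

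Let $r'_j$ be the length of $x'-q_j$. Let $\phi_j$ and $\phi_j'$ be the angles that $x-q_j$ and $x'-q_j$ make with $\xi$. Then

$$\partial_\xi^2U(x')=\sum_{j\ne i:\ r_{ij}\le2}\Big[\Big(v''(r'_j)-\frac{v'(r_j')}{r_j'}\Big)\cos^2\phi_j'+\frac{v'(r_j')}{r_j'}\Big].$$

We have $r_{ij}/2\le r_j'\le3r_{ij}/2$ and $\cos^2\phi_j'\le2\cos^2\phi_j+C\theta^2$. A term with $r_{ij}\le r_0/2$ is therefore at most $r_{ij}^{-a-2}(C\cos^2\phi_j+C\theta^2-c)$. The other terms add up to at most $Cn_i$. These constants do not depend on $\theta$. Keeping only the negative contribution of the nearest neighbour, we get, for small $\theta$,

$$\partial_\xi^2U(x')\le(C\theta-c/2)\,r(x)^{-a-2}\le-\tfrac c4\,r(x)^{-a-2}.$$

For $\varphi\in H^1$ supported in $B(x,\theta r(x))$, integration by parts gives

$$0\le\int(\partial_\xi\varphi-\varphi\,\partial_\xi U)^2e^{-U}=\int\big[(\partial_\xi\varphi)^2+\varphi^2\partial_\xi^2U\big]e^{-U}.$$

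Take $\varphi=\chi\sqrt h$, where $\chi$ is a cut-off equal to 1 on the ball of half the radius, with $|\nabla\chi|\le C/r(x)$. We obtain

$$\int_{B(x,\theta r(x)/2)}r^{-a-2}\,he^{-U}\le C\int_{B(x,\theta r(x))}\big(|\nabla_i\log h|^2+r^{-2}\big)he^{-U}.$$

By Vitali's lemma there are points $x_k\in\mathcal U$ such that the balls $B(x_k,\theta r(x_k)/10)$ are disjoint and the balls $B(x_k,\theta r(x_k)/2)$ cover $\mathcal U$. Since $r$ is 1-Lipschitz, the balls $B(x_k,\theta r(x_k))$ have bounded overlap. Sum over $k$, integrate over the other particles, and sum over $i$. The conclusion follows from (19) and $r_i^{-2}\le r_i^{-a}$. $\square$

### 2.2. Braced particles

We now construct a vector field $X$ such that moving along $-X$ separates close particles at a large rate $K$. The total stretching of the pairs is only of order $K^{2/\gamma}$, which will control the attractive forces.

**Lemma 5** (an expanding field). *For each $K\ge2$ there is a Lipschitz vector field $X$ on $\mathcal M$ with $|X|^2\le2W^2$ and $\operatorname{div}X\le dN$ a.e., which has the following property. Set $s_{ij}=z_{ij}\cdot(z_{ij}-X_i+X_j)$. For each configuration there are unit vectors $\xi_i$ such that, for all pairs,*

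$$s_{ij}\ge c\min\big\{K(\xi_i\cdot z_{ij})^2,\ |\xi_i\cdot z_{ij}|\big\},\tag{22}$$

*and moreover*

$$\sum_{\rm pairs}s_{ij}\le CK^{2/\gamma}\mathcal E.\tag{23}$$

*Proof. Construction.* Lift the $q_i$ to $\mathbb R^d$. A *plan* is a family of probability measures $m_i$ on $\mathbb R^d$, with finite second moments, whose sum projects to $\bar\rho\,dx$ on $\mathbb T$. Let $b_i$ be the barycentre of $m_i$. We minimize over plans the functional

$$\sum_i\Big[\int|x-q_i|^2dm_i+\frac{|b_i-q_i|^2}{K-1}\Big].$$

A minimizer exists by tightness, and the minimum is at most $2W^2$. Define $y_i$ by

$$q_i=(1-K^{-1})y_i+K^{-1}b_i.$$

The first-order condition on the convex set of plans says that $(m_i)$ minimizes $\sum_i\int|x-y_i|^2dm_i$.

Adding the optimality inequalities for two configurations $q$ and $q'$ gives $(y-y')\cdot(b-b')\ge0$, that is,

$$(q-q')\cdot(b-b')\ge K^{-1}|b-b'|^2.$$

Thus $b$ is a uniquely defined, monotone and Lipschitz function of $q$. The field $X=q-b$ does not depend on the lifts. It satisfies $|X|^2\le2W^2$ and $\operatorname{div}X\le dN$.

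By the periodic form of Brenier's theorem [4], there is a convex function $\phi$ on $\mathbb R^d$, with $\phi-|x|^2/2$ periodic, such that $y_i\in\partial\phi(x)$ for $m_i$-a.e. $x$. The set of such $x$ is closed and convex, so $y_i\in\partial\phi(b_i)$.

*Proof of (22).* Consider the norm $\mathcal N_i(z)=\int|(x-b_i)\cdot z|\,dm_i$, and let $\xi_i$ maximize it on the unit sphere. The density of $m_i$ is at most $\bar\rho$, so $\mathcal N_i(\xi_i)\ge c$. A linear form supporting $\mathcal N_i$ at $\xi_i$ must be $z\mapsto\mathcal N_i(\xi_i)\,\xi_i\cdot z$. Hence $\mathcal N_i(z)\ge c|\xi_i\cdot z|$ for all $z$.

Choose lifts with $q_i-q_j=z:=z_{ij}$, and put $u=b_i-b_j$, so that $s_{ij}=u\cdot z$. The vector $z-u/K$ equals $(1-K^{-1})(y_i-y_j)$. By monotonicity of $\partial\phi$, the function $(x-b_j)\cdot(z-u/K)$ is non-negative $m_i$-a.e. Its mean is therefore at least half its mean absolute deviation. This gives

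$$s_{ij}=\frac{|u|^2}K+u\cdot\Big(z-\frac uK\Big)\ge\frac{|u|^2}K+c\,\Big|\xi_i\cdot\Big(z-\frac uK\Big)\Big|.$$

If $|u|/K\ge|\xi_i\cdot z|/2$, the first term yields (22). Otherwise the second does.

*Proof of (23).* Let $\psi$ be the Legendre transform of $(1-K^{-1})\phi+|x|^2/(2K)$. Then $b_i=\nabla\psi(q_i)$ and $0\le D^2\psi\le K$. Moreover $\psi-|x|^2/2$ is periodic, so $\int_{\mathbb T}\Delta\psi=dL^d$.

Divide $\mathbb T$ into equal cubes $Q$ of side in $[1,2]$. Let $B_Q$ be the smallest ball containing the 1-neighbourhood of $Q$. Let $n_Q$ be the number of particles in this neighbourhood, and $o_Q\le CK$ the oscillation of $\nabla\psi$ on $B_Q$.

By Poincaré's inequality, $\psi$ differs from an affine function by at most $C\int_{2B_Q}\Delta\psi$ in $L^1(2B_Q)$. The gradient of a convex function on $B_Q$ is bounded by a constant times the $L^1(2B_Q)$ norm of the function ([5], Sect. 6.3). Hence $o_Q\le C\int_{2B_Q}\Delta\psi$, and $\sum o_Q\le CL^d\le C\mathcal E$. By Hölder's inequality and (9),

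$$\sum_{\rm pairs}s_{ij}\le\sum_Qn_Q^2o_Q\le\Big(\sum_Qn_Q^\gamma o_Q\Big)^{2/\gamma}\Big(\sum_Qo_Q\Big)^{1-2/\gamma}\le CK^{2/\gamma}\mathcal E.\qquad\square$$

**Lemma 6** (higher integrability). *With $\kappa=1/2-1/\gamma>0$, we have $\mathbb E_\nu\sum_ir_i^{-a-\kappa}\le CN$.*

*Proof.* For the field of Lemma 5, $s_{ij}=s_{ji}\ge0$. By (2), (8) and (23),

$$\nabla V\cdot X=\sum_{\rm pairs}\frac{v'(r_{ij})}{r_{ij}}(r_{ij}^2-s_{ij})\ge c_0\sum_{{\rm pairs},\ r_{ij}\le r_0}r_{ij}^{-a-2}s_{ij}-CK^{2/\gamma}\mathcal E.$$

If $r_i\le1/K$, then (22) and $r_{ij}\ge r_i$ give $s_{ij}\ge cKr_i^2(\xi_i\cdot z_{ij})^2/r_{ij}^2$. Using (21), we find

$$\nabla V\cdot X\ge cK\sum_{i\ {\rm braced},\ r_i\le1/K}r_i^{-a}-CK^{2/\gamma}\mathcal E.$$

By (20), $\mathbb E_\nu[\nabla V\cdot X]\le dN+\sqrt2\,w\sqrt\iota\,N\le CN$. Adding the unbraced particles by Lemma 4, we obtain

$$\mathbb E_\nu\sum_{r_i\le1/K}r_i^{-a}\le CK^{-2\kappa}N.$$

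Multiply by $K^\kappa$ and sum over $K=2,4,8,\dots$ $\square$

## 3. FROM LOCAL TO GLOBAL EQUILIBRIUM

### 3.1. Equilibrium within a block

We fix a block size $\ell$ such that

$$\ell_*\le\ell\le L/2,\qquad L/\ell\in\mathbb N,\qquad\iota\le\exp(-\ell^{c_*}).\tag{24}$$

The large constants $\ell_*$ and $c_*=c_*(a,d)$ are determined in the proof of Lemma 7.

Let $x$ be uniform on $\mathbb T$ and independent of $q\sim\nu$. We write $\mathbf P$ and $\mathbf E$ for the joint probability and expectation. Let $Q=Q_x$ and $Q^+$ be the cubes centred at $x$ of sides $\ell$ and $\ell+2$. Let $J$ be the set of labels of the particles in $Q$, and put $n=|J|$ and $\rho=\rho(x)=n/\ell^d$. Define

$$\Theta=1+\ell^{-d}\sum_{q_i\in Q^+}r_i^{-a},\qquad D=\ell^{-d}\sum_{\substack{\text{pairs whose}\\ \text{segment meets }\partial Q}}r_{ij}^{-a}.$$

With $\eta=\kappa/(a+d)$, Hölder's inequality and (9) give $\Theta^{1+\eta}\le C(1+\ell^{-d}\sum_{q_i\in Q^+}r_i^{-a-\kappa})$. Hence Lemmas 1 and 6 imply

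$$1+\rho^\gamma\le C\Theta,\qquad\mathbf E\,\Theta^{1+\eta}\le C,\qquad\mathbf E D\le C/\ell.\tag{25}$$

Let $\nu_Q$ be the conditional density of $q_J\in Q^n$, given $x$, $J$ and the particles outside $Q$. Let $V_Q$ and $S_Q$ be the energy and the stress of $q_J$ alone. The local excess free energy is

$$Y=\ell^{-d}\big[\log(n!\,\nu_Q(q_J))+V_Q\big]-f(\rho).$$

**Lemma 7** (local equilibrium). *Under (19) and (24),*

$$\mathbf E\,Y_+\le C\ell^{-\alpha},\qquad\mathbf E\,\|S_Q-P(\rho)\mathrm{Id}\|\le C\ell^{-\alpha}.$$

*Proof. Typical blocks.* Put $\delta=\ell^{-2d}$. Let $\Omega_\delta\subset Q^n$ be the set of configurations whose points are at distance at least $\delta$ from one another and from $\partial Q$. Let $U$ be the energy of the pairs having at least one particle in $Q$.

Condition on $x$, $J$ and the outside particles, and assume that $Q^+$ contains at most $\ell^{d+1}$ particles. We write $\Gamma$ for any quantity bounded by $\exp(C\ell^{c_*-1})$, with $c_*$ large enough. On $\Omega_{\delta/2}$ we have $e^{|U|}\le\Gamma$.

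On $(Q^\circ)^n$ we have $U=V_Q$, and the canonical mean of $\mathcal E$ there is at most $C\ell^{d+\gamma}$. This is less than $\delta^{-a}/2$ for $\ell\ge\ell_*$. By Markov's inequality,

$$Z_\delta:=\int_{\Omega_\delta}e^{-U}\ge\tfrac12\,n!\,e^{-F(Q^\circ,n)}\ge1/\Gamma.\tag{26}$$

The function $u=\nu_Qe^U$ on $Q^n$ is a constant multiple of $h$, and so it is symmetric. Given $y,y'\in\Omega_\delta$, relabel $y'$ so as to minimize $|y-y'|$. Then $(y_i-y_j)\cdot(y_i'-y_j')\ge0$ for all $i,j$. The straight line from $y$ to $y'$ therefore keeps all mutual distances at least $\delta/\sqrt2$.

Integrate $\nabla u$ along this line and sum over the $n!$ relabellings. Change variables in $y$ on the first half of the line, and in $y'$ on the second half. The Jacobians cost at most $2^{nd}$, so

$$\int_{\Omega_\delta}\int_{\Omega_\delta}|u(y)-u(y')|\,dy\,dy'\le\Gamma\int_{\Omega_{\delta/2}}|\nabla u|.$$

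The mean $\bar u=Z_\delta^{-1}\int_{\Omega_\delta}ue^{-U}$ is at most $1/Z_\delta$. Consequently,

$$\nu_Q\big(\Omega_\delta\cap\{u>2/Z_\delta\}\big)\le2\int_{\Omega_\delta}|u-\bar u|e^{-U}\le\Gamma\int|\nabla_J\log h|\,\nu_Q.\tag{27}$$

Since $\mathbf E|\nabla_J\log h|^2\le\bar\rho\ell^d\iota$, condition (24) shows that the last quantity has mean at most $C/\ell$.

Let $\mathcal G$ be the event that $Q^+$ contains at most $\ell^{d+1}$ particles, that $q_J\in\Omega_\delta$, and that $u(q_J)\le2/Z_\delta$. By (27) and Markov's inequality,

$$\mathbf P(\mathcal G^c)\le C(\ell^{-1}+\delta\ell^{d-1}+\delta^a\ell^d)\le C/\ell.$$

On $\mathcal G$, (26) gives $\log(n!\,\nu_Q)+U\le\log4+F(Q^\circ,n)$. Also $V_Q\le U+C\ell^dD$. By (14) and (25), $\mathbf E[Y_+\mathbf 1_{\mathcal G}]\le C\ell^{-1/2}$.

*Exceptional blocks.* Write $\nu_Q(q_J)=\prod_{i\in J}k_i$. Here $k_i$ is the density of $q_i$ under $\nu_Q$, conditioned on the particles of $J$ with smaller labels. Using $\log n!\le n\log n$, (10), and the fact that $f$ is bounded from below, we get

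$$Y\le C\Theta\log\ell+\ell^{-d}\sum_{i\in J}\log_+(k_i/\ell).\tag{28}$$

By (25) and Hölder's inequality, the first term contributes at most $C\ell^{-\alpha}$ on $\mathcal G^c$.

For the second term, fix $x$ and all particles except $i$. The set $A$ of positions $q_i\in Q$ for which $k_i>\sigma$ has volume at most $1/\sigma$. Apply the Sobolev embedding $W^{1,1}(Q)\subset L^{d/(d-1)}(Q)$, whose constant is uniform for $\ell\ge1$, to the function $q_i\mapsto r_i\nu(q)$. It gives

$$\int_Ar_i\,\nu\,dq_i\le C\sigma^{-1/d}\int_Q\big(1+r_i|\nabla_iV|+|\nabla_i\log h|\big)\nu\,dq_i.$$

By (8), $\sum_ir_i|\nabla_iV|\le C\mathcal E$. Hence $\ell^{-d}\mathbf E\sum_{i\in J}r_i\mathbf 1_{k_i>\sigma}\le C\sigma^{-1/d}$. Since $\ell^{-d}\mathbf E\sum_{i\in J}r_i^{-1}\le C$, the Cauchy-Schwarz inequality yields

$$\ell^{-d}\,\mathbf E\,\#\{i\in J:k_i>\sigma\}\le C\sigma^{-1/(2d)}.$$

Integrating against $d\sigma/\sigma$ over $[\ell,\infty)$ bounds the mean of the last term of (28) by $C\ell^{-1/(2d)}$. This proves the first assertion.

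*The stress.* Jensen's inequality gives $\mathbb E_{\nu_Q}\Phi\le\mathbb E_{\nu_Q}\log(n!\,\nu_Q)+\log(\frac1{n!}\int e^\Phi)$. Take for $\Phi$ the exponent on the left of (18), and average over the conditioning. We obtain

$$\tau\,\mathbf E\|S_Q-P(\rho)\mathrm{Id}\|\le\mathbf EY+C(\tau^2+\ell^{-1})\,\mathbf E\Theta.$$

It remains to choose $\tau=\ell^{-\alpha/2}/2$. $\square$

### 3.2. Equilibrium between blocks

A small Fisher information equalizes the pressure on scales much smaller than $\iota^{-1/2}$. The bound on $W$ fixes the average density on scales much larger than $w$. When $w\sqrt\iota$ is small, some scale $\lambda$ has both properties.

**Lemma 8** (pressure balance). *Under (19) and (24),*

$$\mathbf Ef(\rho)\le f(\bar\rho)+C\big[\ell^{-\alpha}+(w\sqrt\iota)^\alpha\big].$$

*Proof.* Let $M\ge\max(1,\bar\rho)$ and $g(x)=\min(\rho(x),M)$. When $\rho\le M$, use (12) with $n=\rho$, $u=1$ and $u'=\rho/\bar\rho$. When $\rho>M$, use the growth bound on $f$. In both cases,

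$$f(\rho)\le\frac\rho{\bar\rho}f(\bar\rho)+\frac1{\bar\rho}P(\rho)(g-\bar\rho)+C\rho^\gamma\mathbf 1_{\rho>M}.$$

Since $\mathbf E\rho=\bar\rho$, (25) implies

$$\mathbf Ef(\rho)-f(\bar\rho)\le\bar\rho^{-1}\,\mathbf E[P(\rho)(g-\bar\rho)]+CM^{-\gamma\eta}.\tag{29}$$

Let $G$ be the kernel of $(1-\lambda^2\Delta)^{-1}$ on $\mathbb T$. It is the average of the heat kernel over an exponential time of mean $\lambda^2$. It is thus a probability density, and the heat kernel bounds give, uniformly in $\lambda$ and $L$,

$$\|\nabla G\|_{L^1}\le C/\lambda,\qquad\lambda^2|\nabla G(x)|\le C|x|^{1-d}.$$

Set $u=\lambda^2\nabla G*g$. Then $|u|\le CM\lambda$ and $\operatorname{div}u=G*g-g$. The Calderón-Zygmund inequality is invariant under dilations, so $L^{-d}\int|\nabla u|^s\le C_sM^s$ for all $s\in(1,\infty)$.

We apply (20) to $X_i=(\zeta*u)(q_i)$, where $\zeta=\ell^{-d}\mathbf 1_{Q_0}$. This field also depends on $q$ through $g$. Moving one particle by $\varepsilon$ changes $g$ by at most $C\varepsilon/\ell$ in $L^1$, and $|\lambda^2\nabla G*\zeta|\le C\ell^{1-d}$. Moreover, $\zeta*\nabla u$ is jointly continuous in its argument and in $q$. Therefore $X$ is Lipschitz and, almost everywhere,

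$$\operatorname{div}_iX_i=(\zeta*\operatorname{div}u)(q_i)+O(\ell^{-d}).$$

Writing $X_i-X_j$ as an integral along the segment of the pair, we obtain

$$\nabla V\cdot X-\operatorname{div}X=-\int_{\mathbb T}\nabla u:\tilde S\,dx+O(N\ell^{-d}).\tag{30}$$

Here $\tilde S(x)$ is the Irving-Kirkwood stress [12]. It is given by (17) for $\Lambda=Q_x$, except that every pair of the system is weighted by the fraction of its segment lying in $Q_x$.

We have $\|\tilde S-S_Q\|\le CD$ and $\|\tilde S\|+P(\rho)\le C\Theta$. By Lemma 7, (25) and interpolation, the norm of $\tilde S-P(\rho)\mathrm{Id}$ in $L^{1+\eta/2}(\mathbf P)$ is at most $C\ell^{-\alpha}$. Hölder's inequality then allows us to replace $\tilde S$ by $P(\rho)\mathrm{Id}$ in (30), and (20) gives

$$\mathbf E[P(\rho)(g-G*g)]\le CM(\lambda\sqrt\iota+\ell^{-\alpha}).\tag{31}$$

On the other hand, take an optimal family $(m_i)$ in (5). Then

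$$\|G*\rho-\bar\rho\|_{L^1}\le\|\nabla G\|_{L^1}\sum_i\int\operatorname{dist}(x,q_i)\,dm_i\le C\sqrt N\,W/\lambda.$$

We also have $G*g-\bar\rho\le\min(M,|G*\rho-\bar\rho|)$ and $0\le P(\rho)\le C\Theta$. By Hölder's inequality,

$$\mathbf E[P(\rho)(G*g-\bar\rho)]\le CM(w/\lambda)^{\eta/(1+\eta)}.\tag{32}$$

Choose $\lambda=(w/\sqrt\iota)^{1/2}$. By (31) and (32), the right-hand side of (29) is at most $CM\varepsilon+CM^{-\gamma\eta}$, where $\varepsilon=\ell^{-\alpha}+(w\sqrt\iota)^\alpha$. Taking $M=\max(1,\bar\rho,\varepsilon^{-1/2})$ completes the proof. $\square$

We can now state the static inequality.

**Theorem 1.** *Assume (2). Let $\nu$ be as at the beginning of Section 2, and satisfy (19). Then*

$$\frac{H(\nu|\pi)}N\le C\Big[(w\sqrt\iota)^\alpha+\Big(\log\frac1\iota\Big)^{-\alpha}+N^{-\alpha}\Big],$$

*where $\alpha>0$ depends only on $a$ and $d$, and $C$ depends only on $d$, $v$, $\rho_\pm$ and $E_0$.*

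*Proof.* Let $\ell_0=\min\{L/2,(\log(1/\iota))^{1/c_*}\}$. If $\ell_0<2\ell_*$, the claim follows from $H(\nu|\pi)\le E_0N$. Otherwise choose $\ell\in[\ell_0/2,\ell_0]$ satisfying (24).

Fix a grid of mesh $\ell$, and let $\Sigma$ record the block containing each particle. By symmetry, the probability of a value of $\Sigma$ with occupation numbers $n_Q$ is at most $\prod_Qn_Q!/N!$. Apply the chain rule to the law of $q$ given $\Sigma$, block by block. Since conditioning reduces entropy,

$$\mathbb E_\nu\log(N!\,\nu)\le\sum_Q\mathbb E_\nu\log(n_Q!\,\nu_Q).$$

Add the energy and average over the position of the grid. This gives

$$\mathcal F(\nu)\le L^d\,\mathbf E[f(\rho)+Y+CD].$$

Since $H(\nu|\pi)=\mathcal F(\nu)-F(\mathbb T,N)$, the result follows from Lemmas 7 and 8, (25) and (15). $\square$

## 4. CONVERGENCE OF THE BIASED RANDOM-WALK

Consider the closure of the form $\int|\nabla\varphi|^2d\pi$ on smooth functions supported away from collisions. Since $e^{-V}$ vanishes to infinite order at collisions, its domain contains the constants and all Lipschitz functions. By the theory of Dirichlet forms [6], (3) has a global solution without collisions for $\pi$-almost every initial point. Its semigroup $\mathcal P_t$ is the symmetric Markov semigroup associated with this form, and $h_t=\mathcal P_th_0$.

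### 4.1. Convergence of the densities

The next theorem answers Questions 1 and 2.

**Theorem 2.** *Assume (2) and (6), and let $1\le p<\infty$. For all $t\ge2w_0^2$,*

$$\frac{R_p(t)}N\le C\Big[\Big(\log\frac t{w_0^2}\Big)^{-\alpha}+N^{-\alpha}\Big],$$

*where $\alpha>0$ depends only on $a$ and $d$, and $C$ depends only on $d$, $v$, $\rho_\pm$, $E_0$ and $p$.*

*Proof.* We replace $h_0$ by $(1-\varepsilon)h_0+\varepsilon$, and let $\varepsilon\to0$ at the end with $N$ fixed. For $0\le s\le t$, put

$$\psi_s=\frac{\mathcal P_{t-s}(h_t^{p-1})}{\int h_t^p\,d\pi},\qquad\mu_s=h_s\psi_s\,\pi.$$

The symmetric probability measures $\mu_s$ form an entropic interpolation in the sense of [13]. For $p=1$ they are just the $\nu_s$. Both $h_s$ and $\psi_s$ are bounded away from zero, with $h_s\le e^{E_0N}$ and $\psi_s\le e^{(p-1)E_0N}$. For $0<s<t$ they belong to the domain of the generator.

Let $H_1(s)=\mathbb E_{\mu_s}\log h_s$ and $H_2(s)=\mathbb E_{\mu_s}\log\psi_s$. Integration by parts gives

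$$H_1'=-\mathbb E_{\mu_s}|\nabla\log h_s|^2,\qquad H_2'=\mathbb E_{\mu_s}|\nabla\log\psi_s|^2.$$

Jensen's inequality gives $H_2(0)\ge0$. The function $p\mapsto\log\int h_t^p\,d\pi$ is convex and vanishes at $p=1$, so $H_1(t)\ge R_p(t)\ge0$. Setting $j=2(H_2'-H_1')/N$, we deduce

$$R_p(t)\le H(\mu_s|\pi)\le pE_0N,\qquad\mathbb E_{\mu_s}|\nabla\log(h_s\psi_s)|^2\le Nj(s),\qquad\int_0^tj\le2pE_0.\tag{33}$$

If $\Phi\ge0$ is 1-Lipschitz, then $\frac d{ds}\mathbb E_{\mu_s}\Phi^2=2\,\mathbb E_{\mu_s}[\Phi\nabla\Phi\cdot\nabla\log(\psi_s/h_s)]$. Hence

$$(\mathbb E_{\mu_s}\Phi^2)^{1/2}\le(\mathbb E_{\mu_0}\Phi^2)^{1/2}+\int_0^s\sqrt{Nj}.\tag{34}$$

The function $W$ is 1-Lipschitz. For small $\varepsilon$ we thus have $\mathbb E_{\mu_s}W^2\le w(s)^2N$, where $w(s)=2w_0+\int_0^s\sqrt j$. Hardy's inequality gives $\int_0^t(s^{-1}\int_0^s\sqrt j)^2ds\le4\int_0^tj$, so

$$\int_{w_0^2}^t\Big(sj(s)+\frac{w(s)^2}s\Big)\frac{ds}s\le C.$$

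Put $T=\log(t/w_0^2)$. The interval $(w_0^2e^{T/2},t)$ has measure $T/2$ for $ds/s$. It therefore contains a point $s$ with $sj(s)+w(s)^2/s\le C_1/T$.

If $T\le C_1+2$, the theorem follows from $R_p(t)\le E_0N$. Otherwise take $\iota=C_1/(Ts)$ and $w=w(s)$. Then $j(s)\le\iota$, $w\sqrt\iota\le C_1/T\le1$ and $\log(1/\iota)\ge T/2\geq 1$. Apply Theorem 1 to $\mu_s$, with $pE_0$ in place of $E_0$, and use the first inequality in (33). $\square$

### 4.2. Observables along one sample path

We turn to Question 3. Recall that $\omega$ is defined in (7).

**Theorem 3.** *Assume (2) and (6), and let $t\ge2w_0^2$.*

*(i) For every $p>1$ and every symmetric Borel set $A\subset\mathcal M$,*

$$\mathbb P(q_t\in A)\le\big(e^{CN\omega(t,N)}\,\pi(A)\big)^{1-1/p}.$$

*(ii) For $0<\varepsilon\le1$,*

$$\mathbb P\big(\|S_{\mathbb T}(q_t)-P(\bar\rho)\mathrm{Id}\|>\varepsilon\big)\le2\exp\big(-N[c\varepsilon^2-C\omega(t,N)]\big).$$

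*(iii) The time average satisfies*

$$\mathbb E\,\Big\|\frac1t\int_0^tS_{\mathbb T}(q_s)\,ds-P(\bar\rho)\mathrm{Id}\Big\|\le C\,\omega(t,N)^{1/2}.$$

*Proof.* Assertion (i) is Hölder's inequality combined with Theorem 2.

For the other two, cut the torus open into a cube of side $L$ centred at $x$. This does not increase $\mathcal E$. On average over $x$, it changes $V$ and $L^dS_{\mathbb T}$ by at most $C\mathcal E/L$. Apply Lemma 3, then Jensen's inequality in $x$, and then (15). We find

$$\mathbb E_\pi\exp\Big(\tau L^d\|S_{\mathbb T}-P(\bar\rho)\mathrm{Id}\|-C(\tau^2+L^{-1})\mathcal E\Big)\le e^{CN(\tau^2+L^{-1/2})}.\tag{35}$$

By (10) and (11), $\pi(\mathcal E>C_2N)\le e^{-N}$ for some constant $C_2$. Markov's inequality, with $\tau$ a small multiple of $\varepsilon$, now bounds the $\pi$-probability of the event in (ii) by $2\exp(-cN\varepsilon^2+CNL^{-1/2})$. Then (i) with $p=2$ gives (ii).

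The entropy inequality applied to (35), after optimization in $\tau$, gives

$$\mathbb E\|S_{\mathbb T}(q_s)-P(\bar\rho)\mathrm{Id}\|\le C\big(R_1(s)/N+L^{-1/2}\big)^{1/2}.$$

To obtain (iii), use Theorem 2 for $s\ge\max(2w_0^2,w_0\sqrt t)$, and $R_1(s)\le E_0N$ for smaller $s$. $\square$

**Remark 1.** Let $E_0$ be fixed, and let $t_N/w_0^2\to\infty$, however slowly. Letting $N\to\infty$ and then $p\to\infty$ in (i) gives, for any symmetric sets $A_N$,

$$\limsup_N\frac1N\log\mathbb P(q_{t_N}\in A_N)\le\limsup_N\frac1N\log\pi(A_N).$$

Thus every equilibrium large deviation upper bound at speed $N$ for symmetric observables already holds at time $t_N$. In particular, any such observable that concentrates exponentially under $\pi$ is correctly computed. By (ii), the pressure is correctly computed even where phases coexist.

### 4.3. The choice of the initial condition

Let $N=m^d$, and divide $\mathbb T$ into $N$ equal cubic cells. In each cell, place one particle uniformly in the concentric cube of half the side, independently of the others. Then label the particles at random.

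On the support of this law, $W^2\le d\bar\rho^{-2/d}N$ and $V\le CN$. By (11), we also have $h_0=(2^d\bar\rho)^Ne^{V-F(\mathbb T,N)}\le e^{CN}$ there. This *randomly perturbed lattice* therefore satisfies (6) with constants independent of $N$.

For less homogeneous initial conditions, the time scale $w_0^2$ in Theorem 2 cannot be reduced in general.

**Proposition 1.** *There are constants $E_0$, $c$ and $C$ with the following property. Let $N=m^d$ and $\ell=L/k\ge C$, where $k$ divides $m$. Then some initial law satisfies (6) with $w_0=\sqrt d\,\ell$, and has $R_1(t)\ge N$ for all $t\le c\ell^2$.*

*Proof.* Start from the perturbed lattice, and group its cells into cubes of side $\ell$. Contract each cube towards its centre by a factor $\vartheta<1/3$. The resulting law satisfies (6) with $w_0=\sqrt d\,\ell$ and some $E_0=E_0(\vartheta)$.

Let $\Phi^2$ be the sum of the squared distances from the particles to the union of the contracted cubes. By (33) and (34) with $p=1$, we have $\mathbb E\Phi(q_t)^2\le2E_0tN$. So for $t\le\vartheta^2\ell^2/(4E_0)$, on average at least half of the particles lie in $k^d$ disjoint cubes of side $3\vartheta\ell$.

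If $3\vartheta\ell\ge1$, then (9), Jensen's inequality and (11) give $R_1(t)\ge(c\vartheta^{-a}-C)N$, with constants independent of $\vartheta$. It remains to fix $\vartheta$ small. $\square$

## 5. CONCLUSION AND PROSPECTS

For fluids satisfying (2), the overdamped Langevin dynamics started from a perturbed lattice reaches thermodynamic accuracy in a time that does not grow with the system. This gives a rigorous form, for fluids and in continuous time, to the robustness with respect to size that was observed on alkanes in [3]. The proof needs no knowledge of the phase diagram. Its only macroscopic input is the convexity of $f$.

The bound does not give practical run lengths, since the time it guarantees for an accuracy $\varepsilon$ is $w_0^2\exp(C\varepsilon^{-1/\alpha})$. Classical nucleation theory suggests that a logarithmic rate is unavoidable if the estimate is to be uniform over a range of densities containing a first-order transition. We have not proved such a lower bound.

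Two extensions remain open. One is the Langevin dynamics with inertia, whose entropy production controls only derivatives in the momenta, while Lemma 4 needs derivatives in the positions. The other is a discretization of (3) with a time step independent of $N$.

## REFERENCES

[1] K. Balasubramanian, S. Chewi, M.A. Erdogdu, A. Salim and S. Zhang, Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *Proc. Mach. Learn. Res.* **178** (2022).

[2] P. Buttà and J.L. Lebowitz, Hydrodynamic limit of Brownian particles interacting with short and long range forces. *J. Stat. Phys.* **94** (1999) 653–694.

[3] E. Cancès, F. Legoll and G. Stoltz, Theoretical and numerical comparison of some sampling methods for molecular dynamics. *ESAIM: M2AN* **41** (2007) 351–389.

[4] D. Cordero-Erausquin, Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* **329** (1999) 199–202.

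[5] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press (1992).

[6] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd edn. De Gruyter (2011).

[7] M.Z. Guo, G.C. Papanicolaou and S.R.S. Varadhan, Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.* **118** (1988) 31–59.

[8] R. Herry and T. Leblé, Gradient flow of the infinite-volume free energy for lattice systems of continuous spins. arXiv:2502.06500 (2025).

[9] D.P. Herzog and J.C. Mattingly, Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials. *Comm. Pure Appl. Math.* **72** (2019) 2231–2255.

[10] R. Holley, Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* **23** (1971) 87–99.

[11] R. Holley and D. Stroock, Diffusions on an infinite dimensional torus. *J. Funct. Anal.* **42** (1981) 29–63.

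[12] J.H. Irving and J.G. Kirkwood, The statistical mechanical theory of transport processes. IV. The equations of hydrodynamics. *J. Chem. Phys.* **18** (1950) 817–829.

[13] C. Léonard, A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* **34** (2014) 1533–1574.

[14] C. McSwiggen and S. Serfaty, Hydrodynamics for hypersingular interactions by Γ-convergence of gradient flows. arXiv:2610.34136 (2026).

[15] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173** (2000) 361–400.

[16] D. Ruelle, *Statistical Mechanics: Rigorous Results*. Benjamin (1969).

[17] K. Uchiyama, Pressure in classical statistical mechanics and interacting Brownian particles in multi-dimensions. *Ann. Henri Poincaré* **1** (2000) 1159–1202.

[18] S.R.S. Varadhan, Scaling limits for interacting diffusions. *Comm. Math. Phys.* **135** (1991) 313–353.
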